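\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\II}{{\mathbb{I}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cO}{{\mathcal{O}}}
\newcommand{\cW}{{\mathcal{W}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\be}{{\mathbf{e}}}
\newcommand{\grid}{{\mathrm{grid}}}
\newcommand{\op}{{\mathrm{op}}}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Random magic squares and Birkhoff copulas \\
stay close to bridged Brownian sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choose uniformly an $n\times n$ matrix of nonnegative integers whose rows and columns all add up to $r$. Let $\by$ be the difference between its interpolated copula and the product copula, and put $N=n^2r/(n+r)$. Uniformly in $r$, we couple $\sqrt N\,\by$ to a bridged Brownian sheet with error $O(\log^5 n/\sqrt N)$ on the grid of mesh $1/n$; only the power of the logarithm can be improved. The case $r=1$ is a quantitative form of a theorem of Freire, Saldanha and Tomei. The limiting case $r=\infty$, a uniform doubly stochastic matrix, proves their conjecture on Birkhoff copulas. In that case, and whenever $r\ge\log^9 n$, the least possible error on the whole unit square has order exactly $\sqrt{\log n/n}$. The same results hold for $r$-regular bipartite graphs with $r\le n/2$ and $N=n^2r/(n-r)$.
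\end{abstract}

\section{Introduction}
\label{sect:intro}

The \textit{copula} of an $n\times n$ doubly stochastic matrix $M$ is its array of corner sums,
\[ X_{a,b}=S_{a,b}(M)=\sum_{i\le a;\;j\le b}M_{ij},\qquad 0\le a,b\le n. \]
In the terminology of Freire, Saldanha and Tomei \cite{FST}, $X$ is a \textit{Birkhoff copula}, and it is a \textit{discrete copula} when $M$ is a permutation matrix. With $\II=[0,1]$, its deviation from the product copula is the function $\by:\II^2\to\RR$ given by
\[ \by\Big(\frac an,\frac bn\Big)=\frac1n\Big(X_{a,b}-\frac{ab}{n}\Big) \]
on the \textit{grid} $\{0,\frac1n,\dots,1\}^2$, and by bilinear interpolation on each small square. We write $|\cdot|_\grid$ and $|\cdot|_{C^0}$ for the maximum norms on the grid and on $\II^2$.

From a Brownian sheet $f_\ast$ on $\II^2$ one obtains a \textit{bridged Brownian sheet}
\begin{equation}
\label{eq:bridge}
f(u,v)=f_\ast(u,v)-uf_\ast(1,v)-vf_\ast(u,1)+uvf_\ast(1,1).
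\end{equation}
This is the continuous centered Gaussian process with covariance
\begin{equation}
\label{eq:cov}
\EE f(u,v)f(u',v')=(\min(u,u')-uu')(\min(v,v')-vv').
\end{equation}
The main theorem of \cite{FST} couples a uniform permutation matrix to $f$ so that $|\sqrt n\,\by-f|_{C^0}\to0$ in probability. Conjecture 8.1 of that paper, based on simulations, asks for the same conclusion when $M$ is uniform in the Birkhoff polytope of all doubly stochastic matrices, with $n$ in place of $\sqrt n$.

These two situations are the ends of a scale. We consider three models, each with its own normalization $N$.
\begin{enumerate}[(i)]
\item \textit{Magic squares.} For an integer $r\ge1$, let $A$ be uniform among nonnegative integer matrices with all row and column sums equal to $r$. Set $M=A/r$ and $N=n^2r/(n+r)$.
\item \textit{Regular bipartite graphs.} For an integer $1\le r\le n/2$, let $A$ be uniform among $0$--$1$ matrices with all row and column sums equal to $r$. Set $M=A/r$ and $N=n^2r/(n-r)$.
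\item \textit{The Birkhoff polytope.} Let $M$ be uniform among doubly stochastic matrices. Set $N=n^2$.
\end{enumerate}
In (i) and (ii), $N$ has the order of $n\min(r,n)$. Our main result treats the three models at once and assumes no relation between $r$ and $n$ beyond those above. For a random variable $\xi$, write $\|\xi\|_q=(\EE|\xi|^q)^{1/q}$.

\begin{thm}
\label{theo:main}
There is an absolute constant $C$ for which the following holds. Let $n\ge2$ and $p=3\log n$. In each of the models (i), (ii) and (iii), the matrix $M$ and a bridged Brownian sheet $f$ can be defined on one probability space so that
\begin{enumerate}[(a)]
\item $\displaystyle \Big\|\,|\sqrt N\,\by-f|_\grid\Big\|_p\le C\,\frac{\log^5n}{\sqrt N}$;
\item $\displaystyle \Big\|\,|\sqrt N\,\by-f|_{C^0}\Big\|_p\le C\bigg(\frac{\log^5n}{\sqrt N}+\sqrt{\frac{\log n}{n}}\bigg)$.
\end{enumerate}
\end{thm}

By Markov's inequality, either error exceeds $t$ times its bound with probability at most $n^{-3\log t}$, for all $t\ge1$. When $r=1$ we have $\sqrt{n/N}=1+O(1/n)$, so (b) gives the theorem of \cite{FST} with error $O(\log^5n/\sqrt n)$. In model (iii), (b) proves their conjecture, and (a) shows that the error on the grid is only $O(\log^5n/n)$.

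Both terms in (b) are needed, apart from the exponent $5$.

\begin{thm}
\label{theo:lower}
For every coupling of $M$ with a bridged Brownian sheet $f$,
\[ |\sqrt N\,\by-f|_\grid\ge\frac{\log n}{20\sqrt N}\qquad\text{and}\qquad
|\sqrt N\,\by-f|_{C^0}\ge\frac18\sqrt{\frac{\log n}{n}} \]
with probability $1-o(1)$ as $n\to\infty$, uniformly over the models, $r$ and the coupling.
\end{thm}

\begin{cor}
\label{cor:sharp}
Consider model (iii), or model (i) or (ii) with $r\ge\log^9n$. For large $n$, the infimum of $\EE|\sqrt N\,\by-f|_{C^0}$ over all couplings lies between two positive absolute multiples of $\sqrt{\log n/n}$.
\end{cor}

On the grid, and on $\II^2$ for smaller $r$, we do not determine the best power of the logarithm.

\medskip

For permutations, the limit theorem also appears in \cite{Chapuy} and in the theory of empirical copulas. The best earlier rate that we know is $n^{-1/4}$, up to logarithms \cite{Deheuvels}. It comes from Stute's representation \cite{Stute,Segers}, which reduces the problem to independent points in the square; for those, couplings with error $n^{-1/2}$ up to logarithms are available \cite{Tusnady,CLB,Castelle}. For model (iii), Chatterjee, Diaconis and Sly \cite{CDS} describe the entries, small submatrices and singular values. Cook \cite{Cook} proves concentration of submatrix sums in model (ii). Gaussian limits are known for other measures on matrices with given margins: see \cite{DMR} for the squared moduli of a Haar unitary matrix and \cite{DLP} for Poisson contingency tables. We know of no earlier proof of the conjecture in \cite{FST}, nor of a functional limit theorem for (i) or (ii) covering all $r$.

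Our proof uses no enumeration of matrices. It rests on switchings, the classical $2\times2$ moves on tables \cite{DG}, which Cook also combines with exchangeable pairs. To turn a Stein identity into a coupling we follow the transport method of Ledoux, Nourdin and Peccati \cite{LNP} and its version for exchangeable pairs by Bonis \cite{Bonis}. Stein's method was used for strong approximation in one parameter by Chatterjee \cite{Chatterjee}.

\medskip

In Section \ref{sect:switch} we choose switching rates whose drift can be computed exactly, for every $r$: it is linear plus a small cubic term. Section \ref{sect:apriori} bounds the largest entry and the second singular value of $A$. The key estimate of Section \ref{sect:permute} is Proposition \ref{prop:rates}, which says that the rates are very evenly spread. Section \ref{sect:interp} builds the coupling and proves Theorem \ref{theo:main}; model (iii) follows by letting $r\to\infty$ with $n$ fixed. Theorem \ref{theo:lower} and Corollary \ref{cor:sharp} are proved in Section \ref{sect:lower}. Section \ref{sect:conc} applies the coupling to the distance between a random copula and the product copula.

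Throughout, $p=3\log n\ge2$, and $C$ denotes absolute constants which may change from line to line. We often use that, for $q\ge p$ and $k\le n^4$,
\begin{equation}
\label{eq:max}
\Big\|\max_{i\le k}|\xi_i|\Big\|_q\le k^{1/q}\max_i\|\xi_i\|_q\le C\max_i\|\xi_i\|_q .
\end{equation}

\section{Switchings}
\label{sect:switch}

Until the last step of Section \ref{sect:interp} we work in model (i), with $\beta=1$, or in model (ii), with $\beta=-1$. Let $\cM$ be the finite set in which $A$ is uniform and let $J$ be the matrix of ones. Put
\[ \mu=\frac rn,\quad \kappa=r(n+\beta r),\quad W=A-\mu J,\quad Z=\frac{W}{\sqrt\kappa},\quad R=ZZ^\top Z. \]
The rows and columns of $W$, $Z$ and $R$ add up to zero. We have
\[ N=\frac{n^2r^2}{\kappa}=\frac{\kappa}{(1+\beta\mu)^2},\qquad \frac n2\le N\le n^2,\qquad N\le4\kappa, \]
and $\sqrt N\,\by(a/n,b/n)=S_{a,b}(Z)$. The size of $A$ is measured by
\[ m=1+\max_{i,j}A_{ij},\quad H=\frac{m}{1+\beta\mu},\quad \Lambda=n|Z|_\op^2,\quad K=p+H+\sqrt\Lambda, \]
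where $|\cdot|_\op$ is the operator norm; $|\cdot|_\HS$ will be the Hilbert--Schmidt norm. Both $A_{ij}$ and $1+\beta A_{ij}$ lie in $[0,m]$, and
\begin{equation}
\label{eq:H}
\frac{mr}{\kappa}=\frac Hn,\qquad \frac{m^2}{\kappa}=\frac{H^2}{N},\qquad
\sum_iZ_{ij}^2\le\frac1\kappa\sum_iA_{ij}^2\le\frac Hn .
\end{equation}

Let $Q=\{1,\dots,n\}^4$. A quadruple $\omega=(i,j,k,l)\in Q$ has \textit{corners} $(i,j)$, $(k,l)$, $(i,l)$, $(k,j)$, and it is \textit{proper} if $i\ne k$ and $j\ne l$. Its \textit{switching} and its \textit{rate} are
\[ d_\omega=-(\be_i-\be_k)(\be_j-\be_l)^\top,\qquad
c_\omega=A_{ij}A_{kl}(1+\beta A_{il})(1+\beta A_{kj}), \]
where the $\be_i$ are the unit vectors. Thus $d_\omega=0$ unless $\omega$ is proper. Define a measure $\nu$ on $Q$, depending on $A$, by $\nu_\omega=c_\omega/\kappa^2$ for proper $\omega$ and $\nu_\omega=0$ otherwise. If $\nu_\omega>0$ then $A+d_\omega\in\cM$. Terms with $\nu_\omega=0$ are omitted from sums.

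\begin{lem}
\label{lem:stein}
For every function $F:\cM\to\RR$,
\[ \EE\big[(Z-\beta R)F(A)\big]=\frac{\sqrt\kappa}{4}\;\EE\sum_\omega\nu_\omega\,d_\omega\,\big(F(A+d_\omega)-F(A)\big). \]
\end{lem}

\begin{proof}
Since $c_{ijkl}=c_{klij}$, entry $(i,j)$ of $\sum_\omega c_\omega d_\omega$ equals $2\sum_{k,l}(c_{ilkj}-c_{ijkl})$. The quartic terms cancel:
\[ c_{ilkj}-c_{ijkl}=A_{il}A_{kj}(1+\beta A_{ij}+\beta A_{kl})-A_{ij}A_{kl}(1+\beta A_{il}+\beta A_{kj}). \]
The sum over $k,l$ is
\[ r^2+\beta r^2A_{ij}+\beta(AA^\top A)_{ij}-(nr+2\beta r^2)A_{ij}=r^2+\beta(AA^\top A)_{ij}-\kappa A_{ij}. \]
Now $AA^\top A=(r^3/n)J+WW^\top W$ and $\kappa\mu=r^2+\beta r^3/n$. Hence
\begin{equation}
\label{eq:drift}
\sum_\omega c_\omega d_\omega=2(\beta WW^\top W-\kappa W)=-2\kappa^{3/2}(Z-\beta R).
\end{equation}

Let $\bar\omega=(i,l,k,j)$, so that $d_{\bar\omega}=-d_\omega$. If $\nu_\omega(A)>0$, then $c_{\bar\omega}(A+d_\omega)=c_\omega(A)$. Indeed, for $\beta=1$ the four factors are the same, and for $\beta=-1$ both rates equal $1$. So $(A,\omega)\mapsto(A+d_\omega,\bar\omega)$ is an involution preserving $\nu$. As $A$ is uniform,
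\[ \EE\sum_\omega\nu_\omega d_\omega F(A+d_\omega)=-\EE\sum_\omega\nu_\omega d_\omega F(A). \]
Together with \eqref{eq:drift}, this gives the lemma.
\end{proof}

We need two deterministic properties of $\nu$. The first says that no entry of $A$ carries much mass. The second concerns the marginal on pairs of columns: put
\[ \epsilon_{jl}=n^2\sum_{i,k}\nu_{ijkl}-1\quad(j\ne l),\qquad \epsilon_{jj}=0. \]

\begin{lem}
\label{lem:marginal}
Let $A\in\cM$.
\begin{enumerate}[(a)]
\item The quadruples with a given corner have $\nu$-mass at most $4H^2/N$.
\item The matrix $\epsilon$ is symmetric, and for every $j$,
\[ \Big|\sum_l\epsilon_{jl}\Big|\le CK^3,\qquad \sum_l\epsilon_{jl}^2\le CK^5. \]
\end{enumerate}
\end{lem}

\begin{proof}
Fix $(i,j)$. Bounding two of the four factors by $m$,
\[ \sum_{k,l}c_{ijkl}\le m^2\sum_{k,l}A_{kl}(1+\beta A_{il})=m^2\kappa,\quad
\sum_{k,l}c_{ilkj}\le m^2\sum_{k,l}A_{il}(1+\beta A_{kl})=m^2\kappa. \]
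The other two positions of the corner give the same sums, and (a) follows from \eqref{eq:H}.

Let $G=nZ^\top Z$. Its rows add up to zero, and \eqref{eq:H} gives $|G_{jl}|\le H$. Also $\sum_lG_{jl}^2=(G^2)_{jj}\le\Lambda G_{jj}\le\Lambda H$. Since $(A^\top A)_{jl}=(r^2+\kappa G_{jl})/n$,
\[ \sum_{i,k}c_{ijkl}=\big(r+\beta(A^\top A)_{jl}\big)^2=\frac{\kappa^2}{n^2}(1+\beta G_{jl})^2. \]
Removing the terms with $i=k$ we find, for $j\ne l$,
\[ \epsilon_{jl}=2\beta G_{jl}+G_{jl}^2-q_{jl},\qquad q_{jl}=\frac{n^2}{\kappa^2}\sum_ic_{ijil}\ge0. \]
This is symmetric in $j,l$, and $\sum_lq_{jl}\le n^2m^2r^2/\kappa^2=H^2$. Therefore
\[ \Big|\sum_l\epsilon_{jl}\Big|\le2H+\Lambda H+H^2,\qquad
\sum_l\epsilon_{jl}^2\le3(4\Lambda H+\Lambda H^3+H^4). \qedhere \]
\end{proof}

Since $\nu_{ijkl}(A^\top)=\nu_{jilk}(A)$ and $K(A^\top)=K(A)$, item (b) holds for pairs of rows as well.

\section{Entries and singular values}
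\label{sect:apriori}

Here we show that $K$ is of logarithmic size. The tool is the resampling of two columns, used in related forms in \cite{CDS} and \cite{Cook}.

Fix some disjoint pairs of columns. For a pair $(j,l)$, write
\[ s_i=A_{ij}+A_{il},\qquad D_i=A_{ij}-A_{il}. \]
Condition on the unpaired columns and on the vector $s$ of each pair. The vectors $D$ of different pairs are then independent. Each is uniform on
\[ \Big\{D\in\prod_iI_i:\ \sum_iD_i=0\Big\},\qquad I_i=\{-\bar s_i,-\bar s_i+2,\dots,\bar s_i\}. \]
Here $\bar s_i=s_i$, except that $\bar s_i=0$ when $\beta=-1$ and $s_i=2$.

For a set of rows, let $\theta(x)$ count the ways of choosing $D_i\in I_i$ in those rows with sum $x$. A convolution of symmetric unimodal sequences is symmetric and unimodal \cite[Proposition 1]{Stanley}. Thus $\theta$ is even, and it is nonincreasing in $|x|$ on each parity class.

\begin{lem}
\label{lem:entry}
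For $q\ge p$ we have $\|H\|_q\le Cq$.
\end{lem}

\begin{proof}
If $\beta=-1$ then $H\le4$, so assume $\beta=1$. Let $\Sigma$ be the set of nonnegative integer vectors $x=(x_1,\dots,x_n)$ with sum $r$, and let $A_1\in\Sigma$ be the first row of $A$. Let $\Pi_{jl}$ be the Markov operator on $\Sigma$ which resamples $(x_j,x_l)$ uniformly given their sum.

Take $\Phi(x)=\prod_jt_j^{x_j}$ with all $t_j>0$, and condition as above for the single pair $(j,l)$. The law of $D_1$ on $I_1$ is proportional to the function $\theta$ of rows $2,\dots,n$. Also $\Phi(A_1)$ is a positive multiple of $e^{cD_1}$ for some $c$. Since $\theta$ is even, we may replace $e^{cD_1}$ by $\cosh(cD_1)$, which is nondecreasing in $|D_1|$. Chebyshev's sum inequality then gives
\begin{equation}
\label{eq:dom}
\EE\,\Phi(A_1)\le\EE\,(\Pi_{jl}\Phi)(A_1).
\end{equation}
By linearity, \eqref{eq:dom} holds for mixtures of such functions $\Phi$. The class of mixtures is preserved by $\Pi_{jl}$, because
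\[ \frac1{s+1}\sum_{k=0}^st_j^kt_l^{s-k}=\int_0^1\big(ut_j+(1-u)t_l\big)^s\,du. \]
(This is the duality behind the model of \cite{KMP}.) The average $\Pi$ of the operators $\Pi_{jl}$ is symmetric, irreducible and aperiodic. Iterating \eqref{eq:dom} with $\Pi$, we conclude that $\EE\Phi(A_1)$ is at most the uniform average of $\Phi$ on $\Sigma$.

The uniform average of $\binom{x_1}{k}$ is
\[ \binom{r+n-1}{n+k-1}\Big/\binom{r+n-1}{n-1}=\frac{r(r-1)\cdots(r-k+1)}{n(n+1)\cdots(n+k-1)}\le\mu^k. \]
For $\Phi(x)=(1+\frac1{2\mu})^{x_1}$ we get $\EE\Phi(A_1)\le\sum_k2^{-k}=2$. Hence $\EE\exp(A_{11}/(1+2\mu))\le2$, and $\|A_{11}\|_q\le Cq(1+\mu)$. All entries have the same law, so \eqref{eq:max} finishes the proof.
\end{proof}

Recall the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}. Let $T$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b>0$, and suppose that $|\EE T|_\op\le b$. Then
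\begin{equation}
\label{eq:chernoff}
\Pr\big[\,|T|_\op\ge tb\,\big]\le n(e/t)^t\qquad(t\ge e).
\end{equation}
In particular, $\|\,|T|_\op\|_q\le Cqb$ for $q\ge p$.

\begin{lem}
\label{lem:K}
For $q\ge p$ we have $\|\Lambda\|_q\le Cq^2$ and $\|K\|_q\le Cq$.
\end{lem}

\begin{proof}
Fix $\lfloor n/2\rfloor$ disjoint pairs of columns and let $T=\sum DD^\top$, summed over these pairs. Condition as above, and let $s_\ast\le2m$ be the largest of all the numbers $s_i$. For each pair, $|D|^2\le\sum_is_i^2\le2rs_\ast$.

For $i\ne k$, let $\theta$ correspond to the rows other than $i$ and $k$. The conditional mean of $D_iD_k$ is a positive multiple of
\[ \sum_{x\in I_i,\,y\in I_k}xy\,\theta(x+y)=2\sum_{\substack{x\in I_i,\,y\in I_k\\x,y>0}}xy\,\big(\theta(x+y)-\theta(x-y)\big)\le0. \]
So the conditional mean of $DD^\top$ has nonpositive entries off the diagonal, and its rows add up to zero. By diagonal dominance it is at most twice its diagonal part, and hence at most $2\diag(s_i^2)$, in the positive semidefinite order. In each row, the numbers $s_i$ of the different pairs add up to at most $r$. Thus the conditional mean of $T$ has norm at most $2rs_\ast$. Applying \eqref{eq:chernoff} conditionally,
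\[ \big\|\,|T|_\op\big\|_q\le Cqr\|m\|_q. \]

The columns of $W$ add up to the zero vector, so $WW^\top=\frac1n\sum DD^\top$, where the sum now runs over all $\binom n2$ pairs. A uniformly chosen family of $\lfloor n/2\rfloor$ disjoint pairs contains a given pair with probability at least $1/n$. Hence $WW^\top$ is dominated by the average of $T$ over all families. By \eqref{eq:H} and Lemma \ref{lem:entry}, $\|\Lambda\|_q\le Cq\|H\|_q\le Cq^2$. The bound for $K$ follows.
\end{proof}

\section{Permuting rows and columns}
\label{sect:permute}

The law of $A$ is invariant under permutations of rows and of columns. This is enough to obtain sharp concentration from the crude bounds above.

We use the following inequality of Adamczak, Polaczyk and Strzelecki \cite[Proposition 4.8]{APS}. For a uniform permutation $\pi$ of $n$ elements, a real function $F$ and $q\ge2$,
\begin{equation}
\label{eq:APS}
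\|F-\EE F\|_q\le C\sqrt q\,\bigg\|\Big(\frac1n\sum_\tau|F(\tau\pi)-F(\pi)|^2\Big)^{1/2}\bigg\|_q,
\end{equation}
where $\tau$ runs over all transpositions. The sum is the same if $\tau$ multiplies on the right. The inequality extends to $F$ with values in a Euclidean space. To see this, apply it to the real function $|F-\EE F|$, and bound the mean of that function by using the case $q=2$ in each coordinate.

Condition on the orbit $\cO$ of $A$ under row and column permutations. Then $A$ has the law of $PA_0P'$, where $A_0$ is fixed and $P,P'$ are independent uniform permutation matrices. The numbers $H$, $\Lambda$ and $K$ are constant on $\cO$. Write $\|\cdot\|_\cO$ for the conditional $L^p$ norm, and $E_1,E_2$ for the averages over $P$ and $P'$. For transpositions $\tau$ and $\tau'$, put
\[ \nabla_\tau F(A)=F(\tau A)-F(A),\qquad \nabla'_{\tau'}F(A)=F(A\tau')-F(A). \]
We iterate \eqref{eq:APS}, as is customary in higher order concentration (see \cite{GSS}).

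\begin{lem}
\label{lem:second}
For every $F:\cO\to\RR$,
\[ \|(1-E_1)(1-E_2)F\|_\cO\le Cp\,\bigg\|\Big(\frac1{n^2}\sum_{\tau,\tau'}(\nabla_\tau\nabla'_{\tau'}F)^2\Big)^{1/2}\bigg\|_\cO . \]
\end{lem}

\begin{proof}
Apply \eqref{eq:APS} in $P$, with $P'$ fixed. This bounds the left side by $C\sqrt p\,\|\,|U|\,\|_\cO$, where $U$ is the vector with coordinates $n^{-1/2}(1-E_2)\nabla_\tau F$. For fixed $P$, this vector has mean zero in $P'$. Apply the vector form of \eqref{eq:APS} to it.
\end{proof}

The first application disposes of the cubic term in Lemma \ref{lem:stein}.

\begin{lem}
\label{lem:cubic}
We have $\big\|\max_{a,b}|S_{a,b}(R)|\big\|_p\le Cp^{7/2}/n$.
\end{lem}

\begin{proof}
Let $F=S_{a,b}(R)$. Permuting the rows and columns of $A$ permutes those of $R$ in the same way, so $E_1F=E_2F=0$. For $\tau=(i\,k)$ and $\tau'=(j\,l)$,
\[ |\nabla_\tau\nabla'_{\tau'}F|\le|R_{ij}-R_{il}-R_{kj}+R_{kl}|. \]
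Lemma \ref{lem:second} gives $\|F\|_\cO\le Cp|R|_\HS$. By \eqref{eq:H},
\[ |R|_\HS\le|Z|_\op^2|Z|_\HS\le\Lambda\sqrt H/n\le K^{5/2}/n. \]
Now use Lemma \ref{lem:K} and \eqref{eq:max}.
\end{proof}

A \textit{weight} is a function $\psi:Q\to\RR$ which vanishes at improper quadruples. Let $\lambda$ be the uniform probability on $Q$. Write $\nu[\psi]$ and $\lambda[\psi]$ for integrals, and put $|\psi|_2=\lambda[\psi^2]^{1/2}$ and $|\psi|_\infty=\max|\psi|$. The next result says that, up to logarithms, $\nu$ approximates $\lambda$ as well as the empirical measure of $N$ independent points would.

\begin{prop}
\label{prop:rates}
For every deterministic weight $\psi$,
\[ \big\|\nu[\psi]-\lambda[\psi]\big\|_p\le C\Big(\frac{p^3}{\sqrt N}|\psi|_2+\frac{p^4}{N}|\psi|_\infty\Big). \]
\end{prop}

\begin{proof}
Fix an orbit and let $F=\nu[\psi]-\lambda[\psi]$. Decompose
\[ F=E_1F+E_2F-E_1E_2F+(1-E_1)(1-E_2)F. \]

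We start with $E_1F$. Put $\Psi_{jl}=\frac1{n(n-1)}\sum_{i\ne k}\psi(i,j,k,l)$, so that
\[ \frac1{n^2}\sum_{j,l}\Psi_{jl}=\frac n{n-1}\lambda[\psi],\qquad \sum_{j,l}\Psi_{jl}^2\le2n^2|\psi|_2^2. \]
Averaging over row permutations,
\[ E_1F=\frac{\lambda[\psi]}{n-1}+F_0,\qquad F_0=\frac1{n^2}\sum_{j\ne l}\epsilon_{jl}\Psi_{jl}. \]
The operator $E_2$ replaces each $\epsilon_{jl}$ by the mean of the off-diagonal entries of $\epsilon$. Hence Lemma \ref{lem:marginal}(b) gives $|E_2F_0|\le CK^3|\psi|_2/n$. A transposition $\tau'=(j\,l)$ changes only the rows and columns $j,l$ of $\epsilon$. By the same lemma and Cauchy--Schwarz,
\[ (\nabla'_{\tau'}F_0)^2\le\frac{CK^5}{n^4}\sum_k\big(\Psi_{jk}^2+\Psi_{kj}^2+\Psi_{lk}^2+\Psi_{kl}^2\big). \]
Thus $\frac1n\sum_{\tau'}(\nabla'_{\tau'}F_0)^2\le CK^5|\psi|_2^2/n^2$. Since $p\le K$, \eqref{eq:APS} yields $\|E_1F\|_\cO\le CK^3|\psi|_2/n$. The same bound holds for $E_2F$ by transposition, and for $E_1E_2F$ by Jensen's inequality.

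We turn to the last term. Let $\tau$ act on the indices $i,k$ of a quadruple and $\tau'$ on $j,l$. Then
\[ \nabla_\tau\nabla'_{\tau'}F=\nu[\psi_{\tau,\tau'}],\qquad
\psi_{\tau,\tau'}=\psi\circ\tau\circ\tau'-\psi\circ\tau-\psi\circ\tau'+\psi. \]
The weight $\psi_{\tau,\tau'}$ is supported on the set $Q_{\tau,\tau'}$ of quadruples moved by both $\tau$ and $\tau'$. Every such quadruple has one of four fixed cells as a corner. By Lemma \ref{lem:marginal}(a) and Cauchy--Schwarz,
\[ (\nabla_\tau\nabla'_{\tau'}F)^2\le\frac{16H^2}{N}\,\nu[\psi_{\tau,\tau'}^2]. \]
Define the nonnegative weight
\[ \psi^\sharp=\frac1{64n^2}\sum_{\tau,\tau'}\psi_{\tau,\tau'}^2. \]
Each quadruple belongs to at most $4n^2$ of the sets $Q_{\tau,\tau'}$, and $Q_{\tau,\tau'}$ is invariant under $\tau$ and $\tau'$. Therefore
\begin{equation}
\label{eq:sharp}
|\psi^\sharp|_\infty\le|\psi|_\infty^2,\qquad \lambda[\psi^\sharp]\le|\psi|_2^2.
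\end{equation}
Lemma \ref{lem:second}, the bounds on the first three terms and $\sqrt N\le n$ now give
\begin{equation}
\label{eq:self}
\big\|\nu[\psi]-\lambda[\psi]\big\|_\cO\le\zeta|\psi|_2+\eta\,\big\|\nu[\psi^\sharp]\big\|_\cO^{1/2},
\qquad \zeta=\frac{CK^3}{\sqrt N},\quad \eta=\frac{CK^2}{\sqrt N}.
\end{equation}

Fix $v>0$. Let $\Delta<\infty$ be the supremum of the left side of \eqref{eq:self} over weights with $|\psi|_\infty\le1$ and $|\psi|_2\le v$. By \eqref{eq:sharp}, this class is closed under $\psi\mapsto\psi^\sharp$, and on it $\|\nu[\psi^\sharp]\|_\cO\le v^2+\Delta$. Hence
\[ \Delta\le\zeta v+\eta\sqrt{v^2+\Delta}\le(\zeta+\eta)v+\frac{\eta^2}2+\frac\Delta2, \]
that is, $\Delta\le2(\zeta+\eta)v+\eta^2$. By homogeneity, every weight satisfies
\[ \big\|\nu[\psi]-\lambda[\psi]\big\|_\cO\le C\Big(\frac{K^3}{\sqrt N}|\psi|_2+\frac{K^4}{N}|\psi|_\infty\Big). \]
Take the $L^p$ norm over orbits and use Lemma \ref{lem:K}.
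\end{proof}

\section{Gaussian interpolation}
\label{sect:interp}

We first pass to coordinates adapted to corner sums. The functions
\[ h_s(i)=\sqrt2\cos\frac{\pi s(i-\frac12)}{n},\qquad 1\le s\le n-1, \]
form an orthonormal basis of the mean zero functions on $\{1,\dots,n\}$, with respect to the uniform probability. Their partial sums satisfy
\[ w_s(a)=\frac1n\sum_{i\le a}h_s(i)=\frac{\sin(\pi sa/n)}{\sqrt2\,n\sin(\pi s/2n)},\qquad |w_s(a)|\le\frac1s. \]
For $\alpha\in\cA=\{1,\dots,n-1\}^2$, put $[\alpha]=\alpha_1\alpha_2$ and $w_\alpha(a,b)=w_{\alpha_1}(a)w_{\alpha_2}(b)$. Then, for $x>0$,
\begin{equation}
\label{eq:sums}
|w_\alpha|\le\frac1{[\alpha]},\qquad \sum_\alpha\frac1{[\alpha]}\le p^2,\qquad
\sum_{[\alpha]\ge x}\frac1{[\alpha]^2}\le\sum_{\alpha_1}\frac{2}{\alpha_1x}\le\frac{2p}x.
\end{equation}
A matrix $U$ whose rows and columns add up to zero is determined by its coordinates $\hat U_\alpha=\sum_{i,j}U_{ij}h_{\alpha_1}(i)h_{\alpha_2}(j)$, and
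\[ S_{a,b}(U)=\sum_\alpha w_\alpha(a,b)\,\hat U_\alpha. \]
Accordingly, we give $\RR^\cA$ the norm $|x|_S=\max_{a,b}|\sum_\alpha w_\alpha(a,b)x_\alpha|$. For random vectors $Y,Y'$, let $\cW(Y,Y')$ be the minimum of $\|\,|Y-Y'|_S\|_p$ over all couplings of their laws. This is a Wasserstein distance, so it obeys the triangle inequality.

Let $g$ be a standard Gaussian vector in $\RR^\cA$. Parseval's identity gives
\[ \sum_sw_s(a)w_s(a')=\frac{\min(a,a')}n-\frac{aa'}{n^2}. \]
By \eqref{eq:cov}, the array $\sum_\alpha w_\alpha(a,b)g_\alpha$ has the law of $f$ on the grid. Our task is therefore to bound $\cW(z,g)$, where $z=\hat Z$.

Write $\rho=\beta\hat R$ and $\hat d_\omega=2\phi(\omega)$. Explicitly,
\[ \phi_\alpha(i,j,k,l)=-\tfrac12\big(h_{\alpha_1}(i)-h_{\alpha_1}(k)\big)\big(h_{\alpha_2}(j)-h_{\alpha_2}(l)\big). \]
The $\phi_\alpha$ are weights, they are orthonormal in $L^2(\lambda)$, and $|\phi_\alpha|_\infty\le4$. Lemma \ref{lem:stein} becomes
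\begin{equation}
\label{eq:stein}
\EE\big[(z_\alpha-\rho_\alpha)F(z)\big]=\frac{\sqrt\kappa}2\,\EE\,\nu\Big[\phi_\alpha\,\big(F(z+2\phi/\sqrt\kappa)-F(z)\big)\Big].
\end{equation}

Couplings will come from the following standard fact.

\begin{lem}
\label{lem:flow}
Let $Y_t,V_t$, $0\le t\le1$, be jointly measurable random vectors in $\RR^\cA$, with $Y_t$ continuous in $t$ and $\int_0^1\EE|V_t|^{3/2}dt<\infty$. Suppose that
\[ \frac d{dt}\EE\,\Phi(Y_t)=\EE\langle V_t,\nabla\Phi(Y_t)\rangle\qquad(0<t<1) \]
for all smooth compactly supported $\Phi$. Then $\cW(Y_0,Y_1)\le\int_0^1\|\,|V_t|_S\|_p\,dt$.
\end{lem}

\begin{proof}
The laws of $Y_t$ form a weakly continuous solution of the continuity equation for the field $\bar V_t(y)=\EE[V_t\mid Y_t=y]$, and $\int_0^1\EE|\bar V_t(Y_t)|^{3/2}dt<\infty$. Under these conditions the superposition principle \cite[Theorem 8.2.1]{AGS} provides a random absolutely continuous path $\tilde Y$ such that $\tilde Y_t$ has the law of $Y_t$ for each $t$, and $\tilde Y'_t=\bar V_t(\tilde Y_t)$ for almost every $t$. Apply Minkowski's and Jensen's inequalities to $\tilde Y_1-\tilde Y_0=\int_0^1\bar V_t(\tilde Y_t)\,dt$.
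\end{proof}

Let $g,g'$ be standard Gaussian vectors, independent of each other and of $A$. For $0\le t\le1$, define $\sigma_\alpha=\sigma_\alpha(t)>0$ and $Y_t$ by
\[ 2\sigma_\alpha^2=t+\frac{p^6[\alpha]}N,\qquad (Y_t)_\alpha=\sqrt{1-t}\;z_\alpha+\sigma_\alpha(g_\alpha+g'_\alpha). \]
Some noise is present even at $t=0$. It is large enough to hide one switching, but small in the norm $|\cdot|_S$. Indeed, $Y_0$ and $Y_1$ have the laws of $z+\Gamma$ and $g+\Gamma$, where $\Gamma$ is an independent centered Gaussian vector with independent coordinates of variance $p^6[\alpha]/N$. By \eqref{eq:sums}, each sum $\sum_\alpha w_\alpha\Gamma_\alpha$ has variance at most $p^8/N$. A standard normal variable has $L^p$ norm at most $\sqrt p$, so \eqref{eq:max} gives
\begin{equation}
\label{eq:ends}
\cW(z,Y_0)+\cW(Y_1,g)\le Cp^{9/2}/\sqrt N.
\end{equation}

Fix $t\in(0,1)$ and put $t_\ast=t+1/N$, so that $2\sigma_\alpha^2\ge t_\ast$. Define
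\[ \xi_\alpha(\omega)=2\sqrt{\frac{1-t}\kappa}\;\frac{\phi_\alpha(\omega)}{\sigma_\alpha},\qquad
L(\omega)=\int_0^1\exp\Big(u\langle\xi(\omega),g'\rangle-\frac{u^2}2|\xi(\omega)|^2\Big)du. \]
The integrand is the density which shifts $g'$ by $u\xi(\omega)$. In particular, $\EE L(\omega)=1$.

\begin{lem}
\label{lem:error}
For every deterministic weight $\psi$,
\[ \big\|\nu[L\psi]-\lambda[\psi]\big\|_p\le\frac C{\sqrt N}\Big(p^3+\sqrt{\frac p{t_\ast}}\Big)|\psi|_2+\frac{Cp^4}N|\psi|_\infty. \]
\end{lem}

\begin{proof}
By \eqref{eq:sums} and $N\le4\kappa$, we have $|\xi(\omega)|^2\le Cp^{-4}$. Hence, by \eqref{eq:max}, the variable $L_\ast=\max_\omega\exp|\langle\xi(\omega),g'\rangle|$ satisfies $\|L_\ast\|_p\le C$. Also $0<L\le L_\ast$. Proposition \ref{prop:rates}, applied to $L\psi$ conditionally on $g'$, yields
\[ \big\|\nu[L\psi]-\lambda[L\psi]\big\|_p\le C\Big(\frac{p^3}{\sqrt N}|\psi|_2+\frac{p^4}N|\psi|_\infty\Big). \]

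The smooth function $F(g')=\lambda[L\psi]$ has mean $\lambda[\psi]$, and
\[ \partial_\alpha F=\frac{2\sqrt{1-t}}{\sqrt\kappa\,\sigma_\alpha}\,\lambda[\tilde L\psi\phi_\alpha]. \]
Here $\tilde L$ is defined like $L$ with an extra factor $u$ in the integral, so $0<\tilde L\le L_\ast$. By Bessel's inequality, $|\nabla F|\le CL_\ast|\psi|_2/\sqrt{Nt_\ast}$. The Maurey--Pisier inequality for functions of a standard Gaussian vector \cite[Theorem 2.2]{Pisier} gives $\|F-\EE F\|_p\le C\sqrt p\,\|\,|\nabla F|\,\|_p$, and the lemma follows.
\end{proof}

\begin{prop}
\label{prop:W}
In models (i) and (ii), $\cW(z,g)\le Cp^5/\sqrt N$.
\end{prop}

\begin{proof}
Let $\Phi$ be smooth with compact support. The covariance of the noise in $Y_t$ has derivative equal to the identity, so
\begin{equation}
\label{eq:heat}
\frac d{dt}\EE\Phi(Y_t)=-\frac{\EE\langle z,\nabla\Phi(Y_t)\rangle}{2\sqrt{1-t}}+\frac12\,\EE\sum_\alpha\partial_\alpha^2\Phi(Y_t).
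\end{equation}
For fixed $g$ and $g'$, apply \eqref{eq:stein} to $\partial_\alpha\Phi(Y_t)$ regarded as a function of $z$. Moving $z$ by $2u\phi(\omega)/\sqrt\kappa$ has the same effect on $Y_t$ as moving $g'$ by $u\xi(\omega)$. Write the difference in \eqref{eq:stein} as the integral of a derivative over $u\in[0,1]$, and undo the shift of $g'$ by means of its density. Summing over $\alpha$, we obtain
\[ \EE\langle z-\rho,\nabla\Phi(Y_t)\rangle=\sqrt{1-t}\;\EE\sum_{\alpha,\gamma}\nu[L\phi_\alpha\phi_\gamma]\,\partial_\alpha\partial_\gamma\Phi(Y_t). \]
Put $T_{\alpha\gamma}=\nu[L\phi_\alpha\phi_\gamma]-\lambda[\phi_\alpha\phi_\gamma]$. By orthonormality, \eqref{eq:heat} becomes
\[ \frac d{dt}\EE\Phi(Y_t)=-\frac{\EE\langle\rho,\nabla\Phi(Y_t)\rangle}{2\sqrt{1-t}}-\frac12\,\EE\sum_{\alpha,\gamma}T_{\alpha\gamma}\,\partial_\alpha\partial_\gamma\Phi(Y_t). \]

We now remove one derivative by Gaussian integration by parts. In each term we may choose which one. We keep the derivative of higher frequency, since high frequencies cost little in $|\cdot|_S$. Let $\chi_{\alpha\gamma}$ be $1$, $\frac12$ or $0$ according as $[\alpha]$ is greater than, equal to or less than $[\gamma]$. The matrix $T$ is symmetric and independent of $g$, and $\chi_{\alpha\gamma}+\chi_{\gamma\alpha}=1$. Hence
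\[ \frac12\,\EE\sum_{\alpha,\gamma}T_{\alpha\gamma}\,\partial_\alpha\partial_\gamma\Phi(Y_t)=\EE\langle U_t,\nabla\Phi(Y_t)\rangle,\qquad
(U_t)_\alpha=\sum_\gamma\chi_{\alpha\gamma}T_{\alpha\gamma}\frac{g_\gamma}{\sigma_\gamma}. \]
Thus the identity in Lemma \ref{lem:flow} holds with
\[ V_t=-\frac{\rho}{2\sqrt{1-t}}-U_t. \]
The integrability condition holds too: for fixed $n$ and $r$, $\rho$ is bounded and the moments of $U_t$ are bounded in $t$.

It remains to estimate $U_t$. Fix $(a,b)$ and write $w_\alpha=w_\alpha(a,b)$. Then
\[ \sum_\alpha w_\alpha(U_t)_\alpha=\sum_\gamma\frac{g_\gamma}{\sigma_\gamma}\big(\nu[L\psi_\gamma]-\lambda[\psi_\gamma]\big),\qquad
\psi_\gamma=\phi_\gamma\sum_\alpha\chi_{\alpha\gamma}w_\alpha\phi_\alpha. \]
Orthonormality and \eqref{eq:sums} give $|\psi_\gamma|_2^2\le Cp/[\gamma]$ and $|\psi_\gamma|_\infty\le Cp^2$. We use $2\sigma_\gamma^2\ge t_\ast$ with the first bound and $2\sigma_\gamma^2\ge p^6[\gamma]/N$ with the second:
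\[ \sum_\gamma\frac{|\psi_\gamma|_2^2}{\sigma_\gamma^2}\le\frac{Cp^3}{t_\ast},\qquad
\sum_\gamma\frac{|\psi_\gamma|_\infty^2}{\sigma_\gamma^2}\le CN. \]
Given $A$ and $g'$, the sum $\sum_\alpha w_\alpha(U_t)_\alpha$ is centered Gaussian. By Minkowski's inequality in $L^{p/2}$ and Lemma \ref{lem:error},
\begin{align*}
\Big\|\sum_\alpha w_\alpha(U_t)_\alpha\Big\|_p
&\le\sqrt p\,\Big(\sum_\gamma\sigma_\gamma^{-2}\big\|\nu[L\psi_\gamma]-\lambda[\psi_\gamma]\big\|_p^2\Big)^{1/2}\\
&\le\frac C{\sqrt N}\Big(\frac{p^5}{\sqrt{t_\ast}}+\frac{p^{5/2}}{t_\ast}+p^{9/2}\Big).
\end{align*}
By \eqref{eq:max}, the same bound holds for $\|\,|U_t|_S\|_p$. Since $\int_0^1dt/t_\ast=\log(N+1)\le Cp$, its integral is at most $Cp^5/\sqrt N$. Lemma \ref{lem:cubic} gives $\|\,|\rho|_S\|_p\le Cp^{7/2}/\sqrt N$. Therefore $\cW(Y_0,Y_1)\le Cp^5/\sqrt N$, and \eqref{eq:ends} completes the proof.
\end{proof}

We can now put the pieces together.

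\begin{proof}[Proof of Theorem \ref{theo:main}]
In models (i) and (ii) we have $Z=\frac{\sqrt N}{n}(M-\frac1nJ)$. In model (iii), define $Z$ by the same formula, and let $z=\hat Z$.

We claim that Proposition \ref{prop:W} also holds in model (iii). Use the leading $(n-1)\times(n-1)$ block as coordinates for $M$. The Birkhoff polytope is then a convex body in $\RR^{(n-1)^2}$, and model (i) is the uniform measure on its points in $\frac1r\mathbb Z^{(n-1)^2}$. Fix $n$ and let $r\to\infty$. These measures converge weakly to the uniform measure on the body, and $N\to n^2$. The vectors $z$ are uniformly bounded, so they converge in the distance $\cW$. The constant in Proposition \ref{prop:W} does not depend on $r$, and the claim follows.

In any of the three models, take an optimal coupling of $z$ and $g$. The vector $z$ determines $M$. Set $f(a/n,b/n)=\sum_\alpha w_\alpha(a,b)g_\alpha$, and sample the rest of $f$ from the conditional law of a bridged Brownian sheet given these values. Then $|\sqrt N\,\by-f|_\grid=|z-g|_S$, which proves (a).

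Let $\bar f$ be the bilinear interpolation of $f$ from the grid. We have
\[ |\sqrt N\,\by-\bar f|_{C^0}=|\sqrt N\,\by-f|_\grid, \]
and $|f-\bar f|_{C^0}$ is at most the largest oscillation of $f$ on a small square. By \eqref{eq:cov},
\[ \EE\big(f(u,v)-f(u',v')\big)^2\le C(|u-u'|+|v-v'|). \]
Dudley's entropy bound shows that the oscillation on one square has mean at most $C/\sqrt n$. By Gaussian concentration, its $L^p$ norm is at most $C\sqrt{p/n}$ (see \cite{Bogachev} for both facts). Item (b) now follows from \eqref{eq:max}.
\end{proof}

\section{Lower bounds}
\label{sect:lower}

There are two obstructions to a better coupling: the entries of $M$ are nonnegative, and $\by$ is bilinear on small squares. We show that $f$, with high probability, is far from every function with either property. The coupling therefore plays no role.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Let $h$ be the smallest multiple of $1/n$ which is at least $\frac12\sqrt{\log n/N}$. Since $n/2\le N\le n^2$, we have, uniformly,
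\[ h=\big(\tfrac12+o(1)\big)\sqrt{\log n/N},\qquad h\to0. \]
For large $n$ we can therefore choose between $n/\log n$ and $n^2$ squares of side $h$, with vertices on the grid and disjoint interiors. For a function $F$ and one of these squares $B$, let $F(B)$ be the rectangular increment, that is, the alternating sum of the values at the four vertices. Since $M\ge0$, we have $\by(B)\ge-h^2$.

Represent $f$ as in \eqref{eq:bridge}. The variables $f_\ast(B)$ are independent centered normals of variance $h^2$. Each is below $-1.2\,h\sqrt{\log n}$ with probability $n^{-0.72+o(1)}$, so with probability $1-o(1)$ at least one of them is. The differences $f(B)-f_\ast(B)$ are centered normals with standard deviation at most $3h^{3/2}$. With probability $1-o(1)$ they are all at most $9h^{3/2}\sqrt{\log n}$ in absolute value. Thus, with probability $1-o(1)$, some square has $f(B)\le-h\sqrt{\log n}$. On this event,
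\[ 4\,|\sqrt N\,\by-f|_\grid\ge h\sqrt{\log n}-\sqrt N\,h^2=\Big(\frac14+o(1)\Big)\frac{\log n}{\sqrt N}, \]
which proves the first bound.

For the second, consider the midpoint displacements
\[ \delta_i=f\Big(\frac{2i-1}{2n},\frac12\Big)-\frac12f\Big(\frac{i-1}n,\frac12\Big)-\frac12f\Big(\frac in,\frac12\Big),\qquad 1\le i\le n. \]
The process $2f(\cdot,\frac12)$ is a standard Brownian bridge, so the $\delta_i$ are independent centered normals of variance $1/(16n)$. Hence $\max_i|\delta_i|\ge\frac14\sqrt{\log n/n}$ with probability $1-o(1)$. The corresponding displacements of $\by$ vanish, so $|\delta_i|\le2|\sqrt N\,\by-f|_{C^0}$ for every $i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
In model (iii), $1/N=1/n^2$; in the other two, $1/N\le1/(nr)+1/n^2$. Under the hypotheses of the corollary, then, $\log^{10}n/N\le C\log n/n$. Combine Theorem \ref{theo:main}(b) with Theorem \ref{theo:lower}.
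\end{proof}

\section{A concentration result}
\label{sect:conc}

Section 6 of \cite{FST} gives the limit law of the $L^q$ distance between a random discrete copula and the product copula. We obtain an error term, in all three models. For $1\le q\le\infty$, put
\[ \varrho_q(x)=\Pr\big[\,|f|_{L^q(\II^2)}\le x\,\big],\qquad \delta=\frac{\log^5n}{\sqrt N}+\sqrt{\frac{\log n}n}. \]

\begin{cor}
Fix $q\in[1,\infty]$ and $x_0>0$. There is a constant $C'$, depending only on $q$ and $x_0$, such that in each of the models (i), (ii) and (iii),
\[ \sup_{x\ge x_0}\Big|\Pr\big[\sqrt N\,|\by|_{L^q(\II^2)}\le x\big]-\varrho_q(x)\Big|\le C'\delta. \]
\end{cor}

\begin{proof}
Gaussian measures are log-concave, and a centered one gives positive mass to every ball around the origin \cite{Bogachev}. So $\log\varrho_q$ is finite, concave and nondecreasing on $(0,\infty)$. As $\varrho_q\le1$, it follows that $\varrho_q$ is Lipschitz on $[x_0/2,\infty)$.

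By Theorem \ref{theo:main}(b) and Markov's inequality, $|\sqrt N\,\by-f|_{C^0}\le C\delta$ outside an event of probability $n^{-3}\le\delta$. If $C\delta\le x_0/2$, the probability in the statement lies between $\varrho_q(x-C\delta)-\delta$ and $\varrho_q(x+C\delta)+\delta$, which suffices. Otherwise the bound holds trivially once $C'\ge2C/x_0$.
\end{proof}

\end{document}
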